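\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\newcommand{\twQL}{\mathrm{twQL}}
\DeclareMathOperator{\sign}{sign}

\title{Interval and vector time-to-event forecasts\\ that can be scored at every censoring horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A forecasting system with a finite horizon supplies right-censored forecasts, which are verified against right-censored event times. Taggart, Loveday and Louis showed that vectors of quantiles can be scored consistently from such data at every horizon. This article asks which other ordered vectors of forecast times have this property, among those that are continuous and do not depend on the origin or unit of time. No smoothness is assumed of the scores.

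For prediction intervals the answer is an explicit three-parameter family. The lower endpoint is a quantile $q_\alpha$, and the upper endpoint $y$ solves
$\EEE(y-T)_+^r=\beta\,\EEE[(y-T)^r\mid T\le q_\alpha]$,
where $0<\alpha<\beta<1$ and $r\ge0$. Quantile intervals are the case $r=0$. When $r>0$, the upper endpoint can be scored together with the lower one but not alone.

For vectors of $k$ times we construct a family with $k(k+1)/2$ free parameters by iterated fractional integration. We prove that no more parameters are possible, provided that each time responds to the distribution beyond the preceding one. Finally, in every dimension, the only such forecasts that respect stochastic order are vectors of quantiles.
\end{abstract}

\section{Introduction}

A time-to-event forecast is often issued as a short increasing list of times. A flood warning may give an early and a late onset time, and a maintenance plan may give dates for inspection, overhaul and replacement. Each list summarizes a predictive distribution. To rank the systems that issue such lists, one needs a scoring function whose expectation is minimized by the correct summary \citep{gneiting2011}.

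Finite prediction horizons restrict the summaries that can be used. Suppose that a river model runs for 168 hours and that the interval for the onset of flooding begins at hour 120. The interval may end after the run does. The evaluator then sees only the censored interval $(120,168)$, and the observed onset may be censored too. One score must handle the cases in which neither, one or both of the endpoints fall within the horizon.

\citet{taggart2026} introduced local elicitability to study evaluation under fixed-horizon censoring. They proved that quantiles, and hence vectors of quantiles, are locally elicitable at every horizon, while the mean is not. They also observed that their scores need only the censored forecast. For full predictive distributions, the corresponding theory is due to \citet{depunder2025}, and \citet{jonkers2026} extend it to random censoring.

We ask whether vectors of quantiles are the only lists of times that can be evaluated in this way, if the list is to be independent of the origin and unit of time. Earlier work points in both directions. For a single number, \citet{liu2021} use elicitability to single out quantiles among equivariant tail risk measures. For intervals, several natural alternatives to quantile endpoints fail to be elicitable even without censoring \citep{brehmer2021,fissler2021sets}. On the other hand, a quantile can be elicited jointly with quantities that are not elicitable alone, such as expected shortfall \citep{fissler2016} and other tail functionals \citep{fissler2024}. See also \citet{fissler2020rvar}, and \citet{frongillo2021} for the joint elicitation of a minimizer with its minimal expected score. These constructions do not consider what happens when some components of the forecast are censored.

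We show that joint elicitation survives censoring, but only in a rigid form. We determine all admissible intervals, and in dimension $k$ we show that the number of free parameters is $k(k+1)/2$, compared with $k$ for quantiles. Adding monotonicity leaves exactly the vectors of quantiles. To our knowledge, both the functionals and the classifications for $k\ge2$ are new.

Several tools come from earlier work. Identification functions are obtained by separating level sets, as in \citet{lambert2008} and \citet{steinwart2014}. Scores are built by integrating identification functions over thresholds \citep{osband1985,ehm2016}, and the comparison of mixed partial derivatives follows \citet{fissler2016}. That comparison is usually applied to a smooth score for a given functional. Here the functional is unknown and the score may be discontinuous. The main step is to derive differential equations for the identification function itself, using convexity at the boundary where one component crosses the horizon.

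Section~\ref{s:setup} gives the definitions and Section~\ref{s:results} the results. Section~\ref{s:examples} contains examples, and Section~\ref{s:practical} discusses consequences for practice. All theorems are proved in the appendix.

\section{Evaluation of ordered time-to-event forecasts}\label{s:setup}

The event time $T$ takes values in $I=[0,\infty)$, and distributions are identified with their CDFs. Let $\FF$ be the class of distributions $F$ with a bounded density that, for some $a(F)\ge0$, vanishes on $[0,a(F))$ and is bounded away from zero on compact subsets of $(a(F),\infty)$. This class is convex, and its members have unique quantiles $q_\alpha(F)$. Limits of distributions are taken in total variation.

We write $[x]_\tau$ for the componentwise minimum of $x$ and $\tau$, and use the convention $z_+^0=\one\{z\ge0\}$. A \emph{change of clock} is a map $g(t)=ct+b$ with $c>0$ and $b\ge0$. It acts componentwise on vectors, and $gF$ is the distribution of $g(T)$.

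\begin{defn}
A \emph{$k$-ladder} is a continuous functional $U:\FF\to I^k$ such that $U_1(F)<\dots<U_k(F)$ and $U(gF)=gU(F)$ for every $F$ and every change of clock $g$.
\end{defn}

A 2-ladder is thus a prediction interval. No nominal coverage is prescribed.

\begin{defn}\label{def:scorable}
A ladder $U$ is \emph{scorable} if for every $\tau>0$ there is a function $S_\tau:I^k\times I\to\RRR$, with finite expectations under $\FF$, such that
\begin{enumerate}
\item[(a)] $S_\tau(x,t)=S_\tau([x]_\tau,[t]_\tau)$, and
\item[(b)] for every $F\in\FF$, the forecast $x$ minimizes $\EEE_FS_\tau(x,T)$ if and only if $[x]_\tau=[U(F)]_\tau$.
\end{enumerate}
\end{defn}

This is local elicitability at every horizon in the sense of \citet{taggart2026}, using scores that accept censored forecasts, as in their Section~3.3. A scorable ladder that is also elicitable without censoring is completely locally elicitable in their terminology. Their Theorem~2 and Lemma~3 show that every vector of quantiles is scorable, by a sum of the threshold-weighted quantile losses
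\[
\twQL_{\alpha,\tau}(x,t)=(\one\{[x]_\tau\ge[t]_\tau\}-\alpha)([x]_\tau-[t]_\tau).
\]

A scorable ladder can be padded with later times computed from its existing components. The first of the following conditions excludes such padding.

\begin{defn}
For $j\ge2$, the component $U_j$ is \emph{responsive} if every neighbourhood of every $F\in\FF$ contains distributions $G$ and $G'$ that agree with $F$ on $[0,U_{j-1}(F)]$ and satisfy $U_j(G)<U_j(F)<U_j(G')$. A ladder is \emph{monotone} if $U_j(F)\le U_j(G)$ for all $j$ whenever $G$ is stochastically later than $F$, that is, $G\le F$ pointwise.
\end{defn}

We will see that the second component of a scorable ladder is always responsive, and that all later components are too if the ladder is monotone.

\section{Scorable ladders}\label{s:results}

\subsection{Cascades}

We first construct scorable ladders that are not vectors of quantiles. For $\rho>0$, let
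\[
J^\rho f(y)=\frac1{\Gamma(\rho)}\int_0^y(y-s)^{\rho-1}f(s)\,\dd s
\]
be the fractional integral, and let $J^0$ be the identity. Recall that $J^\rho J^\sigma=J^{\rho+\sigma}$ and that $J^\rho F(y)=\EEE_F(y-T)_+^\rho/\Gamma(\rho+1)$.

Choose $\alpha\in(0,1)$, exponents $0=r_1<r_2<\dots<r_k$, and coefficients $c_{ji}>0$ for $1\le i<j\le k$. Put $\gamma_1=1-\alpha$ and $\gamma_j=\sum_{i<j}c_{ji}\gamma_i-1$. Call the parameters \emph{admissible} if
\begin{equation}\label{eq:admissible}
c_{ji}\le c_{j-1,i}\quad(i\le j-2)\qquad\text{and}\qquad\gamma_j>0\quad(j\le k).
\end{equation}
There are $k(k+1)/2$ parameters. The admissible set has nonempty interior, since each $c_{j,j-1}$ may be taken as large as needed. For $F\in\FF$, define functions of time by
\begin{equation}\label{eq:cascade}
A_1=F-\alpha,\qquad A_j=\sum_{i<j}c_{ji}J^{r_j-r_i}\big[(A_i)_+\big]-J^{r_j}F.
\end{equation}
For a forecast $x\in I^k$ and a realization $t$, define similarly
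\begin{equation}\label{eq:B}
B_1=\one_{[t,\infty)}-\alpha,\qquad B_j=\sum_{i<j}c_{ji}J^{r_j-r_i}\big[\one_{(x_i,\infty)}B_i\big]-J^{r_j}\one_{[t,\infty)}.
\end{equation}

\begin{thm}\label{thm:cascade}
Suppose that the parameters are admissible.
\begin{enumerate}
\item[(a)] Each $A_j$ has exactly one zero $U_j(F)$ in $(a(F),\infty)$, and $U$ is a $k$-ladder.
\item[(b)] The ladder $U$ is elicitable and scorable. For any weights $\omega_j>0$, one may take
\begin{equation}\label{eq:score}
S_\tau(x,t)=-\sum_{j=1}^k\omega_j\int_{[x_j]_\tau}^\tau B_j(y)\,\dd y+\sum_{j=2}^k\big([x_{j-1}]_\tau-[x_j]_\tau\big)_+ .
\end{equation}
\item[(c)] The components $U_2,\dots,U_k$ are responsive, and distinct parameters give distinct ladders.
\end{enumerate}
\end{thm}

We call these ladders \emph{cascades}. Once $A_i$ becomes positive, it contributes to each later $A_j$ until that function crosses zero in turn.

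\subsection{The structure of a scorable ladder}

We next show that the powers and the triangular form in (\ref{eq:cascade}) are forced. Let $\Delta_j=\{x\in\RRR^j:0<x_1<\dots<x_j\}$ and $\partial_i=\partial/\partial x_i$. A \emph{test function} is a smooth function with compact support in $(0,\infty)$. For a function $V(x,t)$, write $V(x,F)=\EEE_FV(x,T)$ and $V(x,\varphi)=\int V(x,t)\varphi(t)\,\dd t$. Functions of $t$ are identified if they agree almost everywhere. A function on $\Delta_i$ is applied to a longer vector through its first $i$ coordinates.

\begin{defn}
A \emph{power system} consists of exponents $r_1=0$ and $r_2,\dots,r_k\ge0$, and functions $V_j:\Delta_j\times I\to\RRR$. Each $V_j$ is bounded in $t$, locally uniformly in $x$, and $V_j(\cdot,\varphi)$ is smooth for every test function $\varphi$. Moreover:
\begin{enumerate}
\item[(P1)] $V_1(x,t)=\one\{t\le x\}-\alpha$ for some $\alpha\in(0,1)$, and for $j\ge2$ there is a function $v_j$ such that $V_j(x,t)=(x_j-t)_+^{r_j}+v_j(x)$ when $t>x_{j-1}$;
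\item[(P2)] $V_j(gx,gt)=c^{r_j}V_j(x,t)$ for every change of clock $g(t)=ct+b$;
\item[(P3)] $\partial_iV_j(x,t)=K_{ji}(x)V_i(x,t)$ for $i<j$, where $K_{ji}$ is real analytic on $\Delta_j$.
\end{enumerate}
\end{defn}

For a ladder $U$, write $U_{\le j}=(U_1,\dots,U_j)$ and let $\Omega_j$ be the range of $U_{\le j}$.

\begin{thm}\label{thm:structure}
\leavevmode
\begin{enumerate}
\item[(a)] Let $U$ be a scorable $k$-ladder in which $U_j$ is responsive for all $j\ge3$. There is a unique power system such that, for all $j\le k$, $x\in\Omega_j$ and $F\in\FF$,
\begin{equation}\label{eq:identify}
U_{\le j}(F)=x\quad\Longleftrightarrow\quad V_1(x,F)=\dots=V_j(x,F)=0.
\end{equation}
In particular, $U_1$ is a quantile. At most countably many such ladders share a power system.
\item[(b)] In a power system, $V_j$ is determined by $V_1,\dots,V_{j-1}$ and $j$ real numbers. These are the values of $K_{j1},\dots,K_{j,j-1}$ at a fixed point of $\Delta_j$, together with $r_j$ if $r_j>0$, or the value of $v_j$ at that point if $r_j=0$.
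\item[(c)] If $j\ge2$ and $r_j>r_i$ for all $i<j$, there are unique constants $d_0,\dots,d_{j-1}$ such that
\begin{equation}\label{eq:explicit}
V_j(x,t)=d_0(x_j-t)_+^{r_j}+\sum_{i<j}d_i\int_{x_i}^{x_j}(x_j-s)^{r_j-r_i-1}V_i(x_1,\dots,x_{i-1},s,t)\,\dd s .
\end{equation}
\end{enumerate}
\end{thm}

Apart from discrete choices, a responsive scorable ladder therefore depends on at most $1+2+\dots+k$ real numbers. Theorem~\ref{thm:cascade} attains this count. For $k\ge3$ we do not determine exactly which parameter values give scorable ladders; (\ref{eq:admissible}) is only shown to be sufficient. In the next two theorems the description is complete.

\subsection{Prediction intervals and monotone ladders}

\begin{thm}\label{thm:interval}
A 2-ladder $U$ is scorable if and only if there are $0<\alpha<\beta<1$ and $r\ge0$ such that $U_1=q_\alpha$ and $U_2(F)$ is the unique solution $y>q_\alpha(F)$ of
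\begin{equation}\label{eq:interval}
\EEE_F(y-T)_+^r=\beta\,\EEE_F\big[(y-T)^r\mid T\le q_\alpha(F)\big].
\end{equation}
Every such triple defines a ladder, and that ladder is completely locally elicitable.
\end{thm}

When $r=0$, equation (\ref{eq:interval}) reads $F(y)=\beta$, which gives the intervals of \citet{taggart2026}. When $r>0$, a score for the interval $(x,y)$ is
\begin{equation}\label{eq:interval score}
\twQL_{\alpha,\tau}(x,t)+H(y)-H(\tau)+(x-y)_+,
\end{equation}
where $x$, $y$ and $t$ are first censored at $\tau$, and
\[
H(s)=\beta\big(s-\max(x,t)\big)_+^{r+1}-\alpha\beta(s-x)_+^{r+1}-(\beta-\alpha)(s-t)_+^{r+1}.
\]
The first two terms of $H$ use the quantile correction that appears in the tail scores of \citet{fissler2016} and \citet{fissler2024}.

For $r>0$ the upper endpoint is not a quantile, by the uniqueness in Theorem~\ref{thm:structure}(a). The case $k=1$ of that theorem then shows that it is not scorable alone.

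\begin{thm}\label{thm:monotone}
For every $k\ge1$, a monotone $k$-ladder is scorable if and only if it equals $(q_{\alpha_1},\dots,q_{\alpha_k})$ for some $0<\alpha_1<\dots<\alpha_k<1$.
\end{thm}

Neither of these two theorems assumes responsiveness.

\section{Examples}\label{s:examples}

\subsection{An interval based on downtime}

If $T$ is a failure time, then $(y-T)_+$ is the downtime accumulated by time $y$. For $r=1$, the interval ends when the mean downtime of all units reaches the fraction $\beta$ of the mean downtime of the units that failed before the interval began.

Take $\alpha=1/4$, $\beta=1/2$ and $r=1$. For the standard exponential distribution, (\ref{eq:interval}) becomes
\[
y-1+e^{-y}=\tfrac12\big(y-1-3\ln\tfrac34\big),
\]
and the interval is approximately $(0.288,1.339)$. Table~\ref{tab:example} applies this to the three shifted exponential forecasts in the synthetic example of \citet{taggart2026}. The coverage is about $0.49$ in each case. It depends on the shape of the distribution: if $F(t)=t$ on $[0,0.9]$, the interval is approximately $(0.25,0.854)$, with coverage $0.60$.

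\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
rate & $1$ & $2$ & $1/3$\\ \hline
interquartile interval & $(4.08,5.18)$ & $(3.93,4.48)$ & $(4.65,7.95)$\\
$(\alpha,\beta,r)=(1/4,1/2,1)$ & $(4.08,5.13)$ & $(3.93,4.46)$ & $(4.65,7.81)$\\ \hline
\end{tabular}
\caption{Two scorable intervals for exponential distributions shifted by $3.79$.}
\label{tab:example}
\end{table}

\subsection{A second obstruction, and the role of the hypotheses}

The mean fails to be locally elicitable because its censored value is not determined by the censored distribution \citep[Theorem~4]{taggart2026}. Scorability can fail without this defect. Consider the 2-ladder
\[
\big(q_\alpha,\ 2q_\alpha-\EEE[T\mid T\le q_\alpha]\big).
\]
It is a relabelling of a quantile and an expected shortfall, so it is elicitable \citep{fissler2016}. Its censored value is determined by the censored distribution and has convex level sets. Nevertheless it is not scorable, because its second component is not responsive.

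The use of censored forecasts in Definition~\ref{def:scorable} matters. The ladder $(q_\alpha,2q_\beta-q_\alpha)$ is absent from the list in Theorem~\ref{thm:interval}. An evaluator who sees the uncensored forecast can still recover $(q_\alpha,q_\beta)$ and score that pair.

Responsiveness cannot be omitted from Theorem~\ref{thm:structure}. Take three quantiles $x_1<x_2<x_3$ and append $x_3+(x_3-x_1)\psi\big((x_2-x_1)/(x_3-x_1)\big)$, where $\psi$ is any positive continuous function. The censored fourth component is a function of the censored first three, so the ladder is scorable for every $\psi$.

\section{Practical implications}\label{s:practical}

Suppose that a service issues an ordered list of times, and wants the list to be continuous, independent of the clock, and verifiable at every horizon from censored records. If a later predictive distribution must never produce an earlier reported time, Theorem~\ref{thm:monotone} leaves only quantiles. Under these requirements, the options identified by \citet{taggart2026} are exhaustive, however many times are reported.

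Without monotonicity there are further options, with explicit scores (\ref{eq:score}) and (\ref{eq:interval score}). They convey information about accumulated downtime that finitely many quantiles do not determine. They need care in communication, since their coverage varies with the distribution. Moreover, for $r>0$, making the early failures still earlier moves the upper endpoint in (\ref{eq:interval}) later.

\appendix
\section{Proofs of results}

\subsection{Construction of cascades}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}(a) and (b)]
Write $a=a(F)$ and $N_j=J^{r_j}F$. Each $N_j$ vanishes on $[0,a]$ and is positive and increasing on $(a,\infty)$. Put $R_j=A_j/N_j$ on $(a,\infty)$. We show by induction that $R_j$ is nondecreasing, is strictly increasing beyond $U_1$, tends to $\gamma_j$, and has a unique zero $U_j$, with $U_j>U_{j-1}$ if $j\ge2$. This is clear for $R_1=1-\alpha/F$.

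Fix $i<j$ and put $\rho=r_j-r_i$. Let $Z_{i,y}$ have density proportional to $(y-s)^{\rho-1}N_i(s)$ on $(a,y)$. Since $J^\rho N_i=N_j$,
\[
R_j(y)=\sum_{i<j}c_{ji}\,\EEE\big(R_i(Z_{i,y})\big)_+-1.
\]
For $a<u<y$,
\[
\frac{\PPP(Z_{i,y}>u)}{\PPP(Z_{i,y}\le u)}
=\frac{\int_0^1(1-v)^{\rho-1}N_i(u+v(y-u))\,\dd v}{\int_a^u\big(\frac{y-s}{y-u}\big)^\rho(y-s)^{-1}N_i(s)\,\dd s}.
\]
The numerator increases with $y$, and the denominator decreases strictly to zero. Hence $\PPP(Z_{i,y}>u)$, which is zero for $y\le u$, increases strictly to $1$ for $y>u$. The monotonicity and the limit of $R_j$ follow, with strictness supplied by $c_{j1}>0$.

We have $A_2(U_1)=-N_2(U_1)<0$. For $j\ge3$, the function $(A_{j-1})_+$ vanishes up to $U_{j-1}$, so (\ref{eq:admissible}) gives
\[
A_j(U_{j-1})\le (J^{r_j-r_{j-1}}A_{j-1})(U_{j-1})<0.
\]
As $\gamma_j>0$, this completes the induction. Thus $A_j$ is nonpositive on $[0,a]$, negative on $(a,U_j)$ and positive beyond $U_j$.

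The value $A_j(y)$ is continuous in $F$, so the strict sign change makes $U_j$ continuous. Under a change of clock, $A_j(gy;gF)=c^{r_j}A_j(y;F)$. This proves (a).

For (b), let $\bar B_j$ be the expectation of $B_j$ under $F$. Induction in (\ref{eq:B}), using $c_{ji}>0$, gives $\bar B_j\le A_j$, with equality when $x=U(F)$. Therefore
\begin{multline*}
\EEE_FS_\tau(x,T)-\EEE_FS_\tau(U(F),T)\\
\ge\sum_j\omega_j\int_0^\tau\big((A_j)_+-\one_{(x_j,\infty)}A_j\big)\,\dd y+\sum_{j\ge2}\big([x_{j-1}]_\tau-[x_j]_\tau\big)_+ .
\end{multline*}
Every term on the right is nonnegative. Suppose that all vanish. Then $[x_1]_\tau=[U_1]_\tau$, and $[x_j]_\tau\ge[U_1]_\tau$ for all $j$. If $U_1\ge\tau$, all censored components equal $\tau$. Otherwise they all exceed $a$, and the strict signs of $A_j$ force $[x_j]_\tau=[U_j]_\tau$. The score depends only on $[x]_\tau$ and $[t]_\tau$, so $U$ is scorable.

The same argument with $\tau=\infty$ and $e^{-y}\dd y$ in place of $\dd y$ proves elicitability. The integrals converge because $|B_j(y)|\le Cy^{r_j}$.
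\end{proof}

Part (c) is proved after Theorem~\ref{thm:structure}.

\subsection{Two auxiliary lemmas}

To avoid a clash of terms, Schwartz distributions are called generalized functions. Let $g_\lambda(t)=1+\lambda(t-1)$ for $0<\lambda\le1$. These contractions are changes of clock. They act on test functions as on densities.

\begin{lem}\label{lem:system}
Let $V_1,\dots,V_m$ be a power system. Put $V_i'=\partial_iV_i$ and $\Delta^*=\{x\in\Delta_m:x_m<1\}$.
\begin{enumerate}
\item[(a)] For $x\in\Delta_m$ and $0\le a<x_1$, the generalized functions $1,V_1,\dots,V_m,V_1',\dots,V_m'$ of $t$ are linearly independent on $(a,\infty)$.
\item[(b)] Let $D\subseteq\Delta^*$ be nonempty, open, connected and mapped into itself by each $g_\lambda$. Suppose that $W(\cdot,\varphi)$ is a generalized function on $D$ that depends linearly on the test function $\varphi$, and that
\begin{equation}\label{eq:homog}
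W(g_\lambda x,g_\lambda\varphi)=\lambda^rW(x,\varphi).
\end{equation}
Suppose also that $\partial_iW=\sum_lh_{il}V_l$ for generalized functions $h_{il}$ on $D$. Then $\partial_iW=K_iV_i$, where $K=(K_1,\dots,K_m)$ extends to an analytic solution on $\Delta^*$ of
\begin{equation}\label{eq:K}
\begin{gathered}
\partial_nK_i=0\quad(n<i),\qquad\partial_nK_i=K_nK_{ni}\quad(n>i),\\
\sum_n(x_n-1)\partial_nK_i=(r-r_i-1)K_i.
\end{gathered}
\end{equation}
A solution is determined by its value at one point, and the form $\sum_iK_iV_i\,\dd x_i$ is closed on $\Delta^*$.
\end{enumerate}
\end{lem}

\begin{proof}
Near $t=x_m$, all the listed functions except $V_m$ and $V_m'$ are constant. There, $1$, $(x_m-t)_+^{r_m}$ and $\partial_m(x_m-t)_+^{r_m}$ are independent. So the coefficients of $V_m$ and $V_m'$ vanish in any linear relation. Descending through $x_{m-1},\dots,x_1$ proves (a).

It follows that near each point there are test functions $e_l(x)$ and $e_l'(x)$ that are dual to the $V_l$ and $V_l'$, depend smoothly on $x$, and lie in a fixed finite-dimensional space. Pairing with them allows us to compare coefficients even when these are generalized functions of $x$.

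For (b), condition (P3) gives $\partial_n\partial_iW\equiv h_{in}V_n'$ modulo $V_1,\dots,V_m$. Symmetry of mixed derivatives forces $h_{in}=0$ for $i\ne n$. Put $K_i=h_{ii}$. For $i<n$, the identity $\partial_n(K_iV_i)=\partial_i(K_nV_n)$ reads
\[
(\partial_nK_i)V_i=(\partial_iK_n)V_n+K_nK_{ni}V_i,
\]
which is equivalent to the first line of (\ref{eq:K}). By (\ref{eq:homog}) and (P2), $K_i(g_\lambda x)=\lambda^{r-r_i-1}K_i(x)$. Differentiation at $\lambda=1$ gives the second line.

Since $x_i\ne1$, the second line can be solved for $\partial_iK_i$. So (\ref{eq:K}) has the form $\partial_nK=C_n(x)K$ for all $n$, with matrices $C_n$ analytic on $\Delta^*$. Generalized solutions are smooth, by bootstrapping in local Sobolev spaces. Along any path they solve a linear ordinary differential equation, which gives uniqueness. Solving that equation along the rays from one point of $D$ gives an analytic function on the convex set $\Delta^*$. It agrees with $K$ near that point. Hence it satisfies (\ref{eq:K}) everywhere by analyticity, and it agrees with $K$ on $D$ by uniqueness.
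\end{proof}

The next lemma replaces differentiability of the score.

\begin{lem}\label{lem:convex}
Let $M$ be convex on an open convex subset of $\RRR^N$, and let $z(u)$ and $\eta(u)$ be smooth curves on $[u_0,u_1]$. Suppose that, for some $\varepsilon>0$ and all $u$, the function $M$ is defined and affine on each of the segments $z(u)+[-\varepsilon,\varepsilon]\eta(u)$ and $z(u)+[-\varepsilon,\varepsilon]\eta'(u)$. Let $\sigma(u)$ and $\sigma^*(u)$ be its directional derivatives at $z(u)$ along $\eta(u)$ and $\eta'(u)$. Then
\[
\sigma(u_1)-\sigma(u_0)=\int_{u_0}^{u_1}\sigma^*(u)\,\dd u.
\]
\end{lem}

\begin{proof}
Take a uniform partition with step $\delta$. Let $z_n$, $\eta_n$ and $\eta_n'$ be the values at its points, and let $w_n$ be a subgradient of $M$ at $z_n$. The $w_n$ are uniformly bounded, and the two directional derivatives are $w_n\cdot\eta_n$ and $w_n\cdot\eta_n'$.

Since $M$ is affine on the first segment, $w_n$ is also a subgradient at $z_n\pm\varepsilon\eta_n$. Monotonicity of subgradients gives
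\[
\varepsilon\,|(w_{n+1}-w_n)\cdot\eta_n|\le(w_{n+1}-w_n)\cdot(z_{n+1}-z_n).
\]
The sum of the right-hand sides is $O(\delta)$, by summation by parts, because the second differences of $z_n$ are $O(\delta^2)$. Now sum
\[
w_{n+1}\cdot\eta_{n+1}-w_n\cdot\eta_n=(w_{n+1}-w_n)\cdot\eta_n+\delta\,w_{n+1}\cdot\eta_{n+1}'+O(\delta^2)
\]
and let $\delta\to0$. The function $\sigma^*$ is continuous, being a difference quotient of $M$ with fixed step.
\end{proof}

\subsection{Identification of the components}

In this subsection $U$ is a scorable $k$-ladder. We use two consequences of Definition~\ref{def:scorable}.

First, if $F=G$ on $[0,\tau]$, then the expected scores agree, so $[U(F)]_\tau=[U(G)]_\tau$. We call this \emph{locality}.

Second, $U_{\le j}$ has convex level sets. Indeed, suppose that $U_{\le j}(F)=U_{\le j}(G)=x$. Choose $\tau>x_j$, below $U_{j+1}(F)$ and $U_{j+1}(G)$ if $j<k$. The forecast $(x,\tau,\dots,\tau)$ is optimal for $F$ and $G$, and hence for their mixtures.

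We argue by induction on the following statement, which is vacuous for $m=0$.
\begin{quote}
$(\mathrm H_m)$: The sets $\Omega_1,\dots,\Omega_m$ are open, and a unique power system $V_1,\dots,V_m$ satisfies (\ref{eq:identify}) for $j\le m$.
\end{quote}
Given $m<k$, write $X=U_{\le m}$, $Y=U_{m+1}$ and $L_x=\{F:X(F)=x\}$. For $m=0$, read $L_x=\FF$. Let $\FF_0$ consist of the members of $\FF$ whose density is bounded away from zero on compact subsets of $[0,\infty)$.

\begin{lem}\label{lem:separate}
Assume $(\mathrm H_m)$, and if $m\ge2$ assume that $Y$ is responsive. For each $(x,y)\in\Omega_{m+1}$ there is a bounded function $W$ of $t$ such that
\begin{equation}\label{eq:sign}
\sign W(G)=\sign(y-Y(G))\qquad(G\in L_x).
\end{equation}
It is constant on $(y,\infty)$ if some $F$ with $(X,Y)(F)=(x,y)$ has $a(F)\le y$, as is always the case when $m\ge1$.
\end{lem}

\begin{proof}
Every $G$ with $a(G)>0$ is a limit of members of $L_{X(G)}$ with smaller $Y$, and also of members with larger $Y$. For $m=0$ use translations, for $m=1$ use dilations about $U_1(G)$, and otherwise use responsiveness.

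After shifting time by one unit, it suffices to prove (\ref{eq:sign}) for $a(G)>0$, assuming that $(x,y)$ is attained by such a distribution. The sets $L^-=\{G\in L_x:Y(G)<y\}$ and $L^+=\{G\in L_x:Y(G)>y\}$ are then nonempty and open in $L_x$. A continuous function with convex level sets is monotone along segments, so both sets are convex.

Fix $F\in L_x$. By Lemma~\ref{lem:system}(a), there are test functions $\psi_1,\dots,\psi_m$ with integral zero and support in $(a(F),\infty)$ such that $V_i(x,\psi_l)=\delta_{il}$. Identifying distributions with densities, put $PG=G-\sum_iV_i(x,G)\psi_i$. For $G\in\FF_0$ and small $\varepsilon>0$, the density $(1-\varepsilon)F+\varepsilon PG$ belongs to $L_x\cap\FF_0$. Mixing with it shows that $L_x\cap\FF_0$ is dense in $L_x$.

Fix $\tau>y$ and restrict densities to $[0,\tau]$. By locality and continuity, $L^-\cap\FF_0$ and $L^+\cap\FF_0$ become disjoint convex sets that are open in a closed affine subspace of $L^\infty[0,\tau]$. The Hahn--Banach theorem gives an affine functional $\ell$ that is positive on the first and negative on the second.

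Choose $G^\pm\in L^\pm\cap\FF_0$. The $V_i(x,\cdot)$ are bounded and $Y$ is continuous, so there is one $\varepsilon>0$ such that $(1-\varepsilon)G^\pm+\varepsilon PG\in L^\pm\cap\FF_0$ for all $G\in\FF$. Hence $G\mapsto\ell(PG)$ is bounded on $\FF$. It is therefore continuous in the $L^1[0,\tau]$ norm, and equals $W(G)$ for a bounded function $W$.

By density, $W\ge0$ on $L^-$ and $W\le0$ on $L^+$. Mixing with a small amount of $G^+$ or $G^-$, respectively, shows that both inequalities are strict. If $Y(G)=y$ and $a(G)>0$, approximation from both sides gives $W(G)=0$. This proves (\ref{eq:sign}).

For the last claim, let $\varphi$ be a test function with integral zero and support in $(y,\infty)$. By locality, $F+\varepsilon\varphi$ has the same $(X,Y)$ as $F$. Hence $W(\varphi)=0$.
\end{proof}

\begin{lem}\label{lem:start}
Statement $(\mathrm H_1)$ holds. If $k\ge2$, then $U_2$ is responsive.
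\end{lem}

\begin{proof}
By translation, continuity and rescaling, some $F\in\FF_0$ has $U_1(F)=1$. Let $W$ be given by Lemma~\ref{lem:separate} for $m=0$ and $y=1$. Its constant value on $(1,\infty)$ is negative, because $a(G)\ge2$ implies $U_1(G)\ge2$.

The function $W\circ g_\lambda$ also satisfies (\ref{eq:sign}). Perturbing $F$ and renormalizing shows that $W\circ g_\lambda$ annihilates every test function annihilated by $W$. So it is a multiple of $W$, and the values on $(1,\infty)$ show that the multiple is $1$. Thus $W$ is constant on $(0,1)$, and is a positive multiple of $\one\{t\le1\}-\alpha$ with $\alpha=F(1)$. Rescaling gives $U_1=q_\alpha$, and $(\mathrm H_1)$ follows.

Now take any $F$, put $(x,y)=U_{\le2}(F)$, and let $W$ be given by Lemma~\ref{lem:separate} for $m=1$. If $W$ is not constant on $(x,\infty)$, small perturbations supported there move $U_2$ in both directions. If it is constant there, then
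\begin{equation}\label{eq:blind}
U_2(G)=U_2(F)\quad\text{whenever }G=F\text{ on }[0,U_1(F)].
\end{equation}
Which case occurs depends only on $(x,y)$ and is unaffected by a change of clock. Any two points of $\Omega_2$ can be carried to a common point by changes of clock. So if $U_2$ is not responsive, (\ref{eq:blind}) holds for every $F$. Suppose that it does.

Let $F_u$, $0\le u\le1$, be the segment joining a distribution with $U_1=x$ to a proper contraction of it about $x$. Then $U_1(F_u)=x$, and $y_u=U_2(F_u)$ is continuous and nonconstant. Passing to a short subsegment on which $y_u$ is still nonconstant, we may fix $\tau$ with $y_u<\tau$ for all $u$. Let $F_u^*$ be obtained from $F_u$ by spreading its mass on $(x,\infty)$ uniformly over $[\tau,\tau+1]$. Expected scores under $F_u^*$ are finite and affine in $u$.

Take $G\in\FF_0$ with $G(\tau)<\alpha$. Each mixture $(1-\varepsilon)F_u^*+\varepsilon G$ has $U_1>\tau$. Letting $\varepsilon\to0$ shows that $(\tau,\dots,\tau)$ is optimal for every $F_u^*$. Subtract the score of this forecast from $S_\tau$, so that all expected scores under all $F_u^*$ are nonnegative.

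Let $G_u\in\FF$ agree with $F_u$ on $[0,x]$ and have a density on $(x,\infty)$ that does not depend on $u$. By (\ref{eq:blind}), the mixture $G_{u,\varepsilon}=(1-\varepsilon)F_u^*+\varepsilon G_u$ has $U_{\le2}=(x,y_u)$ for $0<\varepsilon\le1$.

Suppose first that $k=2$. Letting $\varepsilon\to0$ shows that $(x,y_v)$ has expected score zero under $F_v^*$. For $0<v<1$, its expected score under $F_u^*$ is nonnegative and affine in $u$, with an interior zero. It therefore vanishes for all $u$. Choose $u,v\in(0,1)$ with $y_u\ne y_v$, and put $d=S_\tau((x,y_u),\cdot)-S_\tau((x,y_v),\cdot)$. Then $d(F_u^*)=d(F_v^*)=0$. Since $G_u-G_v=F_u^*-F_v^*$, we get $d(G_u)=d(G_v)$. But Definition~\ref{def:scorable}(b) gives $d(G_u)<0<d(G_v)$, a contradiction.

When $k\ge3$, the later components of $U(G_{u,\varepsilon})$ may vary with $\varepsilon$. That case is completed after Lemma~\ref{lem:step}, using the first four steps of its proof.
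\end{proof}

\begin{lem}\label{lem:step}
Suppose that $1\le m<k$, that $(\mathrm H_m)$ holds and that $Y$ is responsive. Then $(\mathrm H_{m+1})$ holds.
\end{lem}

\begin{proof}
We use the horizon $\tau=1$. Extend $U$ to positive multiples of densities by normalization; (\ref{eq:identify}) and (\ref{eq:sign}) remain valid. The set $D=\{x:(x,1)\in\Omega_{m+1}\}$ is the range of $X/Y$, so it is connected. It is mapped into itself by each $g_\lambda$. For $x\in D$, let $W(x,\cdot)$ be given by Lemma~\ref{lem:separate} with $y=1$.

\emph{Step 1: a base point.} Fix $x^0\in D$. By responsiveness, $W(x^0,\cdot)$ is not constant on $(x_m^0,\infty)$. So there is a test function $\varphi_1$ with integral zero, supported in that interval, such that
\begin{equation}\label{eq:invisible}
W(x^0,\varphi_1)=1,\qquad V_i(x,\varphi_1)=0\quad\text{for all $i\le m$ and all $x$ near $x^0$}.
\end{equation}
Steps 1--4 use only (\ref{eq:invisible}). Let $e_l(x)$ and $e_l'(x)$ be the dual test functions from the proof of Lemma~\ref{lem:system}. Let $Z$ be any finite-dimensional space of test functions that contains them.

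There is a smooth density $f_0\in\FF$ with $(X,Y)(f_0)=(x^0,1)$, such that $a(f_0)$ is positive and lies below the supports of $\varphi_1$ and of all members of $Z$. To see this, take a density $f$ in the level set. The functions $V_1,\dots,V_m,W$ are independent on $(a(f),\infty)$, since by (\ref{eq:sign}) $W$ is nonzero at a member of $L_{x^0}$ supported in $[a(f),\infty)$. Such a member exists by responsiveness, or, if $m=1$, by contraction about $x_1^0$. Choose dual test functions supported in $(a(f),\infty)$. Approximate $f$ in $L^1$ by smooth densities with small positive $a$ that stay uniformly bounded below on their supports. A small correction by the dual functions restores the equations $V_i=W=0$.

Perturbing such densities $f_0$ shows the following: a bounded function whose expectation vanishes on the level set is a linear combination of $V_1,\dots,V_m,W$ at $x^0$. In particular, $W(x^0,\cdot)$ is unique up to a factor and a combination of the $V_i$.

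\emph{Step 2: the censoring boundary.} Put $f_{z,\theta}=f_0+z+\theta\varphi_1$. Choose a small $\theta_0>0$, and then a small closed ball $\mathcal B\subset Z$ about $0$. By continuity and (\ref{eq:invisible}), we can arrange the following for $z$ near $\mathcal B$ and $|\theta|\le2\theta_0$:
\begin{itemize}
\item $f_{z,\theta}$ is a positive multiple of a density in $\FF$, and $U_{m+2}(f_{z,\theta})>1$ if $m+2\le k$;
\item $X(f_{z,\theta})$ has a value $\xi(z)$ that does not depend on $\theta$;
\item $Y(f_{z,\theta_0/2})<1<Y(f_{z,-\theta_0/2})$.
\end{itemize}
Then $\xi(z)\in D$ and $W(\xi(z),\varphi_1)>0$. Normalize the latter to be $1$, and put $h(z)=-W(\xi(z),f_0+z)$. By (\ref{eq:sign}),
\[
\sign\big(1-Y(f_{z,\theta})\big)=\sign\big(\theta-h(z)\big).
\]
So $h$ is continuous and $|h|<\theta_0/2$. By (\ref{eq:identify}), each fibre $\{z\in\mathcal B:\xi(z)=x\}$ is the intersection of $\mathcal B$ with an affine subspace, and $h$ is affine on it.

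Put $P_x\varphi=\varphi-\sum_lV_l(x,\varphi)e_l(x)$ and $z(x)=P_xf_0-f_0\in Z$. This is smooth in $x$: the $V_l(x,\cdot)$ are constant beyond $1$, so $f_0$ can be replaced in $V_l(x,f_0)$ by a test function. For $x$ near $x^0$ we have $\xi(z(x))=x$, so $D$ is open. Subtract a combination of the $V_l$ from $W$ so that $W(x,e_l(x))=0$. For $\varphi\in Z$ and small $\varepsilon$,
\[
W(x,\varphi)=-\varepsilon^{-1}\big\{h(z(x)+\varepsilon P_x\varphi)-h(z(x))\big\},
\]
which is continuous in $x$. The normalizations determine $W$ on a neighbourhood $\mathcal N$ of $x^0$. The construction can be repeated at any point of $\mathcal N$, with the same $\varphi_1,e_l,e_l'$ and any larger $Z$. Hence the local conclusions of Steps 2--4 hold throughout $\mathcal N$ and for every test function.

\emph{Step 3: approximation by convex functions.} The function
\[
\Phi(z,\theta)=-\min_{x'\in I^k}\int S_1(x',t)f_{z,\theta}(t)\,\dd t
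\]
is convex. For $\theta\le h(z)$, the forecast $(\xi(z),1,\dots,1)$ is optimal, so $\Phi(z,\cdot)$ is affine there. Its slope is independent of $z$, by Lemma~\ref{lem:convex} with constant $\eta=(0,1)$ along segments in the plane $\theta=-\theta_0$. Subtract this slope times $\theta$ from $\Phi$, and put $M_0(z)=\Phi(z,-\theta_0)$. Since that forecast is not optimal when $\theta>h(z)$,
\begin{equation}\label{eq:flat}
\Phi(z,\theta)=M_0(z)\quad(\theta\le h(z)),\qquad\Phi(z,\theta)>M_0(z)\quad(\theta>h(z)).
\end{equation}
The function $M_0$ is convex, and it is affine on each fibre.

For $p>0$, define the convex function
\[
M_p(z)=\min_{|\theta|\le\theta_0}\{\Phi(z,\theta)-p\theta\}.
\]
By (\ref{eq:flat}) and compactness, for all small $p$ and all $z\in\mathcal B$ the minimizers lie in $[h(z),\theta_0)$. We claim that $M_p$ is then affine on each fibre.

Let $z_*$ be interior to $\mathcal B$, with minimizer $\theta_*$, and put $x=\xi(z_*)$ and $y=Y(f_{z_*,\theta_*})\le1$. The function given by Lemma~\ref{lem:separate} for $(x,y)$ has integral zero against $f_{z_*,\theta_*}$ and negative integral against $f_{z_*,-\theta_0}$. So, for $z$ near $z_*$ in the fibre, the equation $Y(f_{z,\theta})=y$ defines an affine function $\theta(z)$. The single forecast $(x,y,1,\dots,1)$ is optimal along its graph. Thus $\Phi(z,\theta(z))-p\theta(z)$ is an affine majorant of $M_p$ that touches it at $z_*$. By convexity, the two agree near $z_*$ in the fibre. This proves the claim.

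Finally, (\ref{eq:flat}) gives the bounded pointwise limit
\begin{equation}\label{eq:limit}
\frac{M_0(z)-M_p(z)}p=\max_{|\theta|\le\theta_0}\Big\{\theta-\frac{\Phi(z,\theta)-M_0(z)}p\Big\}\longrightarrow h(z)\qquad(p\downarrow0).
\end{equation}

\emph{Step 4: differential equations.} Fix $i\le m$ and $\varphi\in Z$, and put
\[
\eta(x)=P_x\varphi-V_i'(x,\varphi)e_i'(x).
\]
Then $\eta(x)$ is annihilated by $V_1,\dots,V_m$ and $V_i'$. Each $\partial_iV_l$ is zero, $V_i'$ or a multiple of $V_i$. Differentiating $V_l(x,\eta(x))=0$ therefore gives $V_l(x,\partial_i\eta(x))=0$. So both $\eta$ and $\partial_i\eta$ are directions within the fibre through $z(x)$.

Apply Lemma~\ref{lem:convex} to $M_0$ and $M_p$ along $z(x)$, varying only $x_i$. The directional derivatives are difference quotients with fixed step, so by (\ref{eq:limit}) and dominated convergence the conclusion holds for $h$ too. It says that
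\[
\partial_i\big[W(x,\eta(x))\big]=W(x,\partial_i\eta(x)).
\]
By the product rule, $(\partial_iW)(x,\eta(x))=0$ as a generalized function. Substituting the definition of $\eta$ gives
\begin{equation}\label{eq:weak}
\partial_iW=\sum_lh_{il}V_l+\mu_iV_i'\qquad\text{on }\mathcal N,
\end{equation}
where $h_{il}=(\partial_iW)(x,e_l(x))$ and $\mu_i=(\partial_iW)(x,e_i'(x))$ do not depend on $\varphi$.

\emph{Step 5: the exponent.} Let $\varphi$ have integral zero and support in $(b,\infty)$, where $b>x_m^0$. By (\ref{eq:weak}), $W(x,\varphi)$ is constant on a neighbourhood of $x^0$ that depends only on $b$.

By equivariance and Step~1, $W(g_\lambda x^0,g_\lambda\,\cdot)$ is a multiple of $W(x^0,\cdot)$ modulo the $V_l$. Hence, for $\lambda$ near $1$,
\[
W(x^0,g_\lambda\varphi)=\kappa(\lambda)W(x^0,\varphi),\qquad\kappa(\lambda)=W(x^0,g_\lambda\varphi_1).
\]
Let $w$ be $W(x^0,\cdot)$ minus its constant value on $(1,\infty)$, and put $r=\kappa'(1)$. Differentiation at $\lambda=1$ shows that $(t-1)w'-rw$ is constant on $(x_m^0,\infty)$. The constant is zero, as $w=0$ beyond $1$. So $w(t)=C(1-t)_+^r$ for $t>x_m^0$. Here $C\ne0$ by responsiveness, and $r\ge0$ because $w$ is bounded.

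The first paragraph of this step shows that $C$ and $r$ are constant near $x^0$. So $r$ is constant on $D$, and dividing by $C$ preserves the form of (\ref{eq:weak}). After this division,
\begin{equation}\label{eq:tail}
W(x,t)-(1-t)_+^r\quad\text{does not depend on $t$ for }t>x_m.
\end{equation}
This determines $W(x,\cdot)$ modulo the $V_l$ at every $x\in D$, and (\ref{eq:homog}) holds modulo the $V_l$.

\emph{Step 6: the next function of the system.} Put $\widetilde W=W-\sum_l\mu_lV_l$. By (\ref{eq:weak}) and (P3), all its partial derivatives lie in the span of the $V_l$. It is the only modification of $W$ by generalized multiples of the $V_l$ with this property, because the coefficient of $V_i'$ in $\partial_i\sum_l\nu_lV_l$ is $\nu_i$. Hence the local versions of $\widetilde W$ agree on overlaps, and (\ref{eq:homog}) holds exactly on $D$.

Lemma~\ref{lem:system}(b) gives $\partial_i\widetilde W=K_iV_i$ with $K_i$ analytic. So $\widetilde W(\cdot,\varphi)$ is smooth, and so is $\mu_l=-\widetilde W(x,e_l(x))$. Thus each $\widetilde W(x,\cdot)$ is a bounded function that differs from $W(x,\cdot)$ by a combination of the $V_l$.

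Extend $\widetilde W$ to $\Delta^*$ by integrating the closed form $\sum_iK_iV_i\,\dd x_i$ from $x^0$. The extension is bounded in $t$, locally uniformly in $x$. It satisfies (\ref{eq:homog}), since the difference of the two sides has zero differential and vanishes on $D$. It also satisfies (\ref{eq:tail}). For $x_m\ge x_m^0$, this follows by integrating along the segment from $x^0$, and a contraction reduces every other $x$ to that case.

Now define
\[
V_{m+1}(x,y,t)=y^r\,\widetilde W(x/y,t/y),\qquad r_{m+1}=r.
\]
Conditions (P1)--(P3) follow from (\ref{eq:tail}), (\ref{eq:homog}) and $\partial_i\widetilde W=K_iV_i$. Equivalence (\ref{eq:identify}) follows from (\ref{eq:sign}) by rescaling, and $\Omega_{m+1}=\{(x,y):y>0,\ x/y\in D\}$ is open.

By Step~1, any other choice of $V_{m+1}(x,1,\cdot)$ lies in the span of $W$ and the $V_l$ for $x\in D$. Condition (P1) fixes its exponent and the coefficient of $W$. Condition (P3) then forces it to equal $\widetilde W$ on $D$, and Lemma~\ref{lem:system}(b) makes the extension unique.
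\end{proof}

\begin{proof}[Completion of the proof of Lemma~\ref{lem:start}]
Suppose that (\ref{eq:blind}) holds for every $F$, and take $m=1$. Then $W(x,\cdot)$ is constant on $(x,\infty)$ for each $x\in D$. Choose $F$ with $a(F)>0$ and $U_{\le2}(F)=(x^0,1)$. The function $W(x^0,\cdot)$ is not constant on $(0,x^0)$. Otherwise it would have constant expectation on $L_{x^0}$, whereas contraction about $x^0$ changes $U_2$.

So (\ref{eq:invisible}) holds for some $\varphi_1$ with integral zero and support in $(0,x^0)$. Steps 1--4 above apply and give (\ref{eq:weak}) near $x^0$. Evaluate that equation on a test function of integral one supported beyond $1$. If $v(x)$ denotes the constant value of $W(x,\cdot)$ on $(x,\infty)$, we obtain $v'=-\alpha h_{11}$. Consequently $\widehat W=W+(v/\alpha)V_1$ vanishes for $t>x$, and $\partial_1\widehat W$ is a generalized multiple of $V_1'$, the unit mass at $t=x$.

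It follows that $\widehat W(x,t)=w(t)\one\{t\le x\}$ for $x$ near $x^0$, with a single bounded function $w$. Here $w(\varphi_1)=1$. By equivariance and the uniqueness in Step~1, $w\circ g_\lambda=\kappa(\lambda)w$ on $(0,x^0)$ for $\lambda$ near $1$, where $\kappa(\lambda)=w(g_\lambda\varphi_1)$. No multiple of $V_1$ can enter this relation, because $\widehat W$ vanishes for large $t$ and $V_1$ does not.

Differentiation at $\lambda=1$ gives $w(t)=C(1-t)^r$ on $(0,x^0)$, with $C\ne0$ and $r$ real. Then $\widehat W(x^0,F)\ne0$, which contradicts $U_{\le2}(F)=(x^0,1)$.
\end{proof}

\subsection{Proofs of the classification theorems}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Lemmas~\ref{lem:start} and \ref{lem:step} give $(\mathrm H_k)$. Suppose that $U$ and $U'$ share a power system. By (\ref{eq:identify}), the closed set $\{F:U(F)=U'(F)\}$ equals the open set $\{F:U(F)\in\Omega_k'\}$. As $\FF$ is connected, either $U=U'$ or their open ranges are disjoint. This gives countability and proves (a).

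For (b), condition (P2) lets us set $x_j=1$. Suppose that two choices of $V_j$ have the same exponent and the same values of $K_{ji}$ at one point. By Lemma~\ref{lem:system}(b), their difference does not depend on $x$. By (P1), letting $x_{j-1}\downarrow0$, it does not depend on $t$ either. If $r_j>0$, this constant is zero by (P2). If $r_j=0$, it is the difference of the values of $v_j$.

For (c), let $Q_i$ be the $i$th integral in (\ref{eq:explicit}). It satisfies (P2) with exponent $r_j$, and it does not depend on $x_l$ for $i<l<j$. Also
\[
\partial_iQ_i=-(x_j-x_i)^{r_j-r_i-1}V_i,
\]
and for $l<i$ the derivative $\partial_lQ_i$ is an analytic multiple of $V_l$, by (P3).

Set $x_j=1$. If $K_n=0$ for all $n>i$, then (\ref{eq:K}) makes $K_i$ a constant multiple of $(1-x_i)^{r_j-r_i-1}$. We can therefore remove $K_{j-1},\dots,K_1$ in turn, by subtracting unique multiples of $Q_{j-1},\dots,Q_1$ from $V_j$. The remainder is independent of $x$, is constant for $t>1$, and satisfies (\ref{eq:homog}) with $r=r_j>0$. It is thus $d_0(1-t)_+^{r_j}$.
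\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}(c)]
Put $b_1=1$ and $b_j=\sum_{i<j}c_{ji}b_i-1$, so that $b_j\ge\gamma_j>0$. For $x\in\Delta_j$ and $t>x_{j-1}$, induction in (\ref{eq:B}) shows that $B_j-b_jJ^{r_j}\one_{[t,\infty)}$ does not depend on $t$. So
\[
V_j(x,t)=\Gamma(r_j+1)B_j(x_j)/b_j
\]
satisfies (P1). It has the form (\ref{eq:explicit}), with
\[
d_0=-\frac1{b_j},\qquad d_i=\frac{c_{ji}b_i\,\Gamma(r_j+1)}{b_j\,\Gamma(r_i+1)\Gamma(r_j-r_i)}.
\]
By the properties of $Q_i$ noted above, these functions form a power system.

If $U_{\le j-1}(G)=(x_1,\dots,x_{j-1})$, then $V_j(x,G)$ is a positive multiple of $A_j(x_j;G)$. This gives (\ref{eq:identify}). It also gives responsiveness, because $V_j(x,\cdot)$ is not constant beyond $x_{j-1}$. By Theorem~\ref{thm:structure}, the ladder determines $\alpha$, the exponents and the coefficients $d_i$. These determine the $b_j$ and the $c_{ji}$.
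\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $U$ be scorable. Apply Theorem~\ref{thm:structure} and put $r=r_2$. Then $U_1=q_\alpha$.

If $r=0$, then $v_2$ is invariant under changes of clock, so it is a constant $-\beta$. For large $t$, condition (P3) reads $0=-\alpha K_{21}$. So $V_2$ does not depend on $x_1$, and (P1) gives $V_2=\one\{t\le x_2\}-\beta$. Hence $U_2=q_\beta$, with $\alpha<\beta<1$.

If $r>0$, then $V_2$ has the form (\ref{eq:explicit}), and (P1) gives $d_0+d_1/r=1$. When $F(x)=\alpha$ and $y>x$, direct integration gives
\[
V_2(x,y,F)=\EEE_F(y-T)_+^r-\beta\,\EEE_F[(y-T)^r\mid T\le x],\qquad\beta=\alpha(1-d_0).
\]
So $U_2(F)$ solves (\ref{eq:interval}). The ratio of the two expectations lies strictly between $\alpha$ and $1$, whence $\alpha<\beta<1$.

Conversely, the case $r=0$ is that of two quantiles. For $r>0$, take the cascade with $r_2=r$ and $c_{21}=\beta/(\beta-\alpha)$. It is admissible, since $\gamma_2=\alpha(1-\beta)/(\beta-\alpha)>0$. For $y>q_\alpha$,
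\[
\Gamma(r+1)A_2(y)=\frac{\alpha}{\beta-\alpha}\Big(\EEE_F(y-T)_+^r-\beta\,\EEE_F[(y-T)^r\mid T\le q_\alpha]\Big).
\]
Theorem~\ref{thm:cascade} gives existence and uniqueness of the solution, elicitability and scorability. With $\omega_1=1$ and $\omega_2=(\beta-\alpha)\Gamma(r+2)$, the score (\ref{eq:score}) equals (\ref{eq:interval score}) up to a function of $[t]_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Vectors of quantiles are monotone and scorable. Conversely, let $U$ be monotone and scorable.

We first show that $U_j$ is responsive for $j\ge2$. By translation, we may assume that $a(F)>0$. Put $x=U_{j-1}(F)$, which exceeds $a(F)$ because $U_1$ is a quantile. For $\lambda$ near $1$, let $F^\lambda$ be obtained by dilating the part of $F$ beyond $x$ by the factor $\lambda$ about $x$. If $\lambda>1$, then $F^\lambda$ is stochastically later than the dilation of all of $F$ about $x$. Hence
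\[
U_j(F^\lambda)\ge x+\lambda(U_j(F)-x)>U_j(F).
\]
For $\lambda<1$, both inequalities reverse. Since $F^\lambda\to F$ as $\lambda\to1$, the component is responsive, and Theorem~\ref{thm:structure} applies.

Suppose inductively that $V_i=\one\{t\le x_i\}-\alpha_i$ for $i\le m$. Write $y=x_{m+1}$, $r=r_{m+1}$, $v=v_{m+1}$ and $x_0=\alpha_0=0$. All $K_{ni}$ with $n\le m$ vanish, so (\ref{eq:K}) gives $K_{m+1,i}=\kappa_i(y-x_i)^{r-1}$ for constants $\kappa_i$. Therefore
\begin{equation}\label{eq:mono}
V_{m+1}(x,y,t)=(y-t)_+^r+\sum_{i\le m}\kappa_i\one\{t\le x_i\}\int_t^{x_i}(y-s)^{r-1}\dd s+v(x,y).
\end{equation}
Indeed, (P3) for large $t$ gives $\partial_iv=-\alpha_i\kappa_i(y-x_i)^{r-1}$. The two sides of (\ref{eq:mono}) thus have the same derivatives in $x_1,\dots,x_m$, and they agree when $x_m<t$. Homogeneity of $v$ under contractions about $y$ gives
\begin{equation}\label{eq:euler}
rv=\sum_{i\le m}\alpha_i\kappa_i(y-x_i)^r.
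\end{equation}

For $1\le i\le m+1$, put $w_i=r+\sum_{n=i}^m\kappa_n$. On $(x_{i-1},x_i)$, the derivative of (\ref{eq:mono}) in $t$ is $-w_i(y-t)^{r-1}$. Take $F\in\FF_0$ and $(x,y)=U_{\le m+1}(F)$. Moving a little mass later within one of these intervals leaves $U_{\le m}$ unchanged and cannot decrease $U_{m+1}$. On $L_x$, the expectation of $V_{m+1}$ is a fixed nonzero multiple of that of the function $W$ in (\ref{eq:sign}). So the $w_i$ are all nonnegative or all nonpositive.

If $r>0$, then $w_{m+1}=r>0$. Equations (\ref{eq:mono}) and (\ref{eq:euler}) give
\[
V_{m+1}(x,y,F)=\frac1r\sum_{i=1}^{m+1}w_i\,\EEE_F\big[(y-T)^r\one\{x_{i-1}<T\le x_i\}\big]>0,
\]
contrary to (\ref{eq:identify}). Hence $r=0$, and (\ref{eq:euler}) becomes $\sum_{i\le m}(\alpha_i-\alpha_{i-1})w_i=0$. All $w_i$, and so all $\kappa_i$, must vanish. Then $v$ is a constant $-\alpha_{m+1}$, and $U_{m+1}=q_{\alpha_{m+1}}$.
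\end{proof}

\end{document}
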